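# A short proof that the co-emission divergence rate distinguishes hidden Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Binder, Gu and Elliott proposed the co-emission divergence rate as a measure of distinguishability between stochastic processes, and stated that it meets five natural requirements. We give a short, elementary proof of this theorem, and of the accompanying eigenvalue formula, for all ergodic processes with a finite hidden Markov model. The one delicate requirement is that only identical processes have rate zero. We obtain it from a single quadratic identity, without Jordan forms, canonical forms or Gibbs measures. Counterexamples show that the theorem does not extend to infinitely many hidden states, and that continuity can fail where a hidden state ceases to be visited.

---

Can two different processes be at distance zero? For a measure built on the probability that two sources emit the same word [2], the answer is not obvious. That probability is usually dominated by words which neither source typically produces, so a difference in typical behaviour might go unnoticed. The main theorem of Yang, Binder, Gu and Elliott [1, Theorem 2 and Corollary 1] asserts that their co-emission divergence rate (CDR) has no such defect, that it meets four further requirements, and that three leading eigenvalues determine it.

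The argument in [1] uses eigenvector expansions and Jordan forms of transfer matrices to obtain an exponential scaling law, and then applies a general criterion for divergence rates. That a zero exponent forces the processes to coincide is asserted there, but scaling alone does not imply it (Supplementary Information C). We know of no complete proof of this step in the literature, although two existing theories could supply one. The first is that of Gibbs measures for matrix products [3,4], where one constructs auxiliary invariant measures and proves them ergodic. The second, closer to our approach, is the dichotomy by which matrix product states are either equivalent or asymptotically orthogonal [5, Proposition 14; 6, Lemma 2]. It requires the matrices to be reduced to a canonical form with no common invariant subspace, and periodicity needs further work.

In this Letter, we give a direct proof. From [5,6] we take the idea of examining the equality case of a Cauchy–Schwarz bound for a mixed transfer matrix. The simplification comes from working only with *non-negative* vectors. On these, a positive diagonal does the job of positive definiteness, so no change of basis or minimal representation is needed. We also stop at a one-sided inequality between word probabilities, which is enough for the ergodic theorem to finish the proof. The eigenvalue formula comes from Gelfand's formula, as in Breitner and Skorski's computation of Rényi entropy rates [7].

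Let $\mathcal P$ and $\mathcal Q$ be stationary ergodic processes over a finite or countable alphabet $\mathcal A$, with word probabilities $P(w)$ and $Q(w)$. Put $C(P,Q;L)=\sum_{w\in\mathcal A^L}P(w)Q(w)$. With logarithms to base 2, the CDR is

$$
R_C(\mathcal P,\mathcal Q)=-\lim_{L\to\infty}\frac1{2L}\log\frac{C(P,Q;L)}{\sqrt{C(P,P;L)\,C(Q,Q;L)}}. \tag{1}
$$

Write $|M|$ for the sum of the absolute values of the entries of a vector or matrix $M$. A finite *hidden Markov model* (HMM) of $\mathcal P$ consists of non-negative $N\times N$ matrices $T^x_{ij}=P(s_j,x|s_i)$, whose sum over $x$ is stochastic, and a stationary distribution $\pi$ of that sum, such that

$$
P(w)=|\pi T^w|,\qquad T^{x_1\cdots x_L}:=T^{x_1}\cdots T^{x_L}.
$$

States with $\pi_i=0$ are never visited, and we always delete them, so that $\pi_{\min}:=\min_i\pi_i>0$. A model is *irreducible* if every state can be reached from every other. Tildes denote the model of $\mathcal Q$. The transfer matrix is

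$$
\mathbb E_{PQ}=\sum_x T^x\otimes\tilde T^x .
$$

Let $\mu_{PQ}$ be its spectral radius, and put $\mu_P=\mu_{PP}$ and $\mu_Q=\mu_{QQ}$.

The requirements of [1] on a measure $R$ are as follows.

1. *Non-negativity*: $R(\mathcal P,\mathcal Q)\ge0$.
2. *Symmetry*: $R(\mathcal P,\mathcal Q)=R(\mathcal Q,\mathcal P)$.
3. *Identity of indiscernibles*: $R(\mathcal P,\mathcal Q)=0$ exactly when $\mathcal P=\mathcal Q$.
4. *Model-independence*: $R$ is determined by the word probabilities.
5. *Continuity*: $R(\mathcal P,\mathcal Q(\delta))\in[0,\infty]$ is continuous in $\delta$ along continuous families $\mathcal Q(\delta)$.

In condition 5, a continuous family means one given by models on a common state set, with transition probabilities continuous in $\delta$.

**Theorem 1.** *For stationary ergodic processes with finite HMMs, the limit (1) exists in $[0,\infty]$ and satisfies conditions 1–5.*

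The models need not be aperiodic, deterministic or minimal, and the two processes need not allow the same words. Finite HMMs are also the setting of the proof in [1]. The statement there is worded for all stationary ergodic processes, and leaves the meaning of a continuous family open. Read in that generality it is false, as we explain below.

We use three textbook facts [9,10]:

- The spectral radius $\rho(M)$ is continuous in $M$.
- The quantity $|M^L|^{1/L}$ is at least $\rho(M)$ and tends to it (Gelfand's formula).
- In an ergodic process, the empirical frequency of each word converges almost surely to its probability. In particular, such a process is not a proper mixture of distinct stationary processes.

Everything else rests on one lemma, proved in Supplementary Information A and B.

**Lemma 1.** *If both models are irreducible and $\mu_{PQ}=\sqrt{\mu_P\mu_Q}>0$, then there is an $\varepsilon>0$ such that, for every $L$,*

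$$
\sum_{w\in\mathcal A^L}\min\{P(w),Q(w)\}\ge\varepsilon. \tag{2}
$$

**Proof of Theorem 1.** Since $\mathbb E_{PQ}^L=\sum_{w\in\mathcal A^L}T^w\otimes\tilde T^w$, we have $C(P,Q;L)=|(\pi\otimes\tilde\pi)\mathbb E_{PQ}^L|$. Hence

$$
\pi_{\min}\tilde\pi_{\min}\,|\mathbb E_{PQ}^L|\le C(P,Q;L)\le|\mathbb E_{PQ}^L|,
$$

and Gelfand's formula gives $C(P,Q;L)^{1/L}\to\mu_{PQ}$. As $C(P,P;L)>0$ for all $L$, the matrix $\mathbb E_{PP}$ is not nilpotent. So $\mu_P>0$, and likewise $\mu_Q>0$. The limit (1) therefore exists, and

$$
R_C(\mathcal P,\mathcal Q)=-\frac12\log\frac{\mu_{PQ}}{\sqrt{\mu_P\mu_Q}}. \tag{3}
$$

Conditions 2 and 4, and $R_C(\mathcal P,\mathcal P)=0$, are immediate from (1). Condition 1 is the Cauchy–Schwarz inequality. Condition 5 follows from (3) and the continuity of the spectral radius. (The transfer matrices are continuous in $\delta$ even for countable $\mathcal A$, because pointwise convergence of probability vectors implies convergence in $\ell^1$.)

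Now suppose that $R_C(\mathcal P,\mathcal Q)=0$. Since $\pi$ is positive and stationary, the states split into closed irreducible classes, and $\mathcal P$ is a mixture of their stationary output processes. By ergodicity each class generates $\mathcal P$. We may thus take both models to be irreducible, and (3) and Lemma 1 give (2).

Suppose that $P(z)\ne Q(z)$ for some word $z$. Let $W_L\subseteq\mathcal A^L$ consist of the words in which the frequency of $z$ is closer to $P(z)$ than to $Q(z)$. The sum in (2) is at most $Q(W_L)+P(\mathcal A^L\setminus W_L)$, which tends to zero by ergodicity. This contradicts (2), so $\mathcal P=\mathcal Q$. ∎

The proof has also established the computational result of [1].

**Corollary 1.** *For any finite HMMs of $\mathcal P$ and $\mathcal Q$, the CDR is given by (3).*

Two examples, worked out in Supplementary Information C, mark the limits of the theorem. First, distinct renewal processes with polynomial tails can have zero CDR, so condition 3 fails once countably many hidden states are allowed. Second, the CDR can jump at a parameter value where a hidden state ceases to be visited, so condition 5 needs the common set of visited states. Equation (3) determines exactly when such a jump occurs.

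Finally, the same argument applies to the fidelity divergence rate, the other measure studied in [1]. The details are in Supplementary Information D.

In summary, Gelfand's formula and the definition give the eigenvalue expression and four of the five requirements. The remaining one holds because equality of the leading eigenvalues in the sense of Lemma 1 forces the two word distributions to overlap at every length, which distinct ergodic processes cannot do.

---

# Supplementary Information

Section A constructs the leading eigenvectors that we need, and Section B uses them to prove Lemma 1. This completes the proof of Theorem 1. Section C contains the counterexamples, and Section D treats the fidelity divergence rate.

## A: Leading eigenvectors of transfer matrices

View $\mathbb E_{PQ}$ as acting on $N\times\tilde N$ matrices by $\mathbb E_{PQ}(X)=\sum_xT^xX(\tilde T^x)^\top$. The next lemma is a form of the Perron–Frobenius theorem, with the standard resolvent proof. Invariant quadratic forms of this kind go back to Kusuoka [8], and a similar construction appears in [4, proof of Proposition 8].

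**Lemma 2.** *There is an entrywise non-negative $X$ with $|X|=1$ and $\mathbb E_{PQ}(X)=\mu_{PQ}X$. If the two models are the same irreducible model, then $X$ can be chosen with strictly positive diagonal.*

**Proof.** Write $\mathbb E=\mathbb E_{PQ}$ and $\mu=\mu_{PQ}$, and let $J$ be the all-ones matrix. For $t>\mu$, put

$$
X_t=\sum_{L\ge0}t^{-L-1}\,\mathbb E^L(J),\qquad\text{so that}\qquad tX_t-\mathbb E(X_t)=J .
$$

Every term is non-negative, and $|\mathbb E^L(J)|=|\mathbb E^L|\ge\mu^L$, so $|X_t|\ge1/(t-\mu)$. Any limit point $X$ of $X_t/|X_t|$ as $t\downarrow\mu$ therefore satisfies the first claim.

If the models are the same, each $\mathbb E^L(J)=\sum_{w\in\mathcal A^L}T^wJ(T^w)^\top$ is positive semidefinite. Then so is $X$, and since $X\neq0$, some diagonal entry is positive. The eigenvalue equation gives $\mu X_{ii}\ge(T^x_{ij})^2X_{jj}$ for all $i,j,x$. Positivity of the diagonal entry thus passes from a state to its predecessors, and by irreducibility to every state. ∎

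## B: Proof of Lemma 1

By symmetry, assume that $\mu_P\le\mu_Q$. Let $X$, $G$ and $H$ be the matrices given by Lemma 2 for $\mathbb E_{PQ}$, $\mathbb E_{PP}$ and $\mathbb E_{QQ}$ respectively. Throughout, $u$ and $v$ are non-negative row vectors. Put

$$
c=\max_{|u|+|v|=1}\frac{uXv^\top}{uGu^\top+vHv^\top},\qquad
\Phi(u,v)=c\,(uGu^\top+vHv^\top)-uXv^\top .
$$

The denominator is positive because $G$ and $H$ are non-negative with positive diagonals. By compactness the maximum is attained at some $(u_0,v_0)$. As $X\ne0$, we have $c>0$ and hence $u_0\ne0$. By construction and homogeneity, $\Phi\ge0$ and $\Phi(u_0,v_0)=0$.

Let $g=\min_iG_{ii}$. At any zero of $\Phi$,

$$
\frac{cg}{N}\,|u|^2\le c\,uGu^\top\le uXv^\top\le|u|\,|v|,
\qquad\text{so}\qquad |u|\le K|v|,\quad K:=\frac N{cg}. \tag{S1}
$$

Because $\mu_{PQ}=\sqrt{\mu_P\mu_Q}$, the three eigenvalue equations combine into the identity

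$$
\Phi(u,v)=\sum_{w\in\mathcal A^L}\Phi\!\left(\frac{uT^w}{\mu_P^{L/2}},\ \frac{v\tilde T^w}{\mu_Q^{L/2}}\right). \tag{S2}
$$

At $(u_0,v_0)$ the left side vanishes, so every term on the right vanishes too. Applying (S1) to each term, and using $\mu_P\le\mu_Q$, we obtain

$$
|u_0T^w|\le K\,|v_0\tilde T^w|\qquad\text{for every word }w. \tag{S3}
$$

The entries of $u_0$ and $v_0$ are at most 1, so $|u_0T^w|\le P(w)/\pi_{\min}$ and $|v_0\tilde T^w|\le Q(w)/\tilde\pi_{\min}$. Together with (S3), this gives

$$
\min\{P(w),Q(w)\}\ge\min\{\pi_{\min},\,\tilde\pi_{\min}/K\}\;|u_0T^w| .
$$

Since $\sum_xT^x$ is stochastic, $\sum_{w\in\mathcal A^L}|u_0T^w|=|u_0|>0$ for every $L$. Summing over $w$ proves (2). ∎

## C: Examples delimiting the theorem

**Infinitely many states.** For $a>1$, let $\mathcal P_a$ be the stationary binary process in which the distances between successive 1s are independent, with $\Pr(\text{distance}\ge n)=n^{-a}$. The mean distance is $\zeta(a)$. The time since the last 1 is an irreducible, positive recurrent Markov chain. So $\mathcal P_a$ is ergodic and has a countable HMM.

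The word $10\cdots0$ of length $L$ has probability $L^{-a}/\zeta(a)$. In particular, $\mathcal P_2\neq\mathcal P_3$. For this pair, all three co-emission probabilities in (1) lie between a positive multiple of $L^{-6}$ and 1. Hence $R_C(\mathcal P_2,\mathcal P_3)=0$, and condition 3 fails.

**States that cease to be visited.** For $0\le\delta<1$, let $\mathcal Q(\delta)$ have two states.

- State $s_0$ emits 0 or 1, each with probability $(1-\delta)/2$, and stays in place. With probability $\delta$ it emits 2 and moves to $s_1$.
- State $s_1$ always emits 2. It stays with probability $3/4$ and otherwise returns to $s_0$.

The stationary probability of $s_1$ is $b=4\delta/(1+4\delta)$, so every word probability is continuous in $\delta$. Let $\mathcal P=\mathcal Q(0)$, a fair coin. Then $C(P,P;L)=2^{-L}$ and $C(P,Q;L)\le2^{-L}$, while the word $2\cdots2$ gives $C(Q,Q;L)\ge b^2(9/16)^L$. Therefore

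$$
R_C(\mathcal P,\mathcal Q(\delta))\ge\tfrac14\log\tfrac98\quad(\delta>0),\qquad R_C(\mathcal P,\mathcal Q(0))=0 .
$$

The influence of transient states on collision rates was observed in [7, Section 1.4.2].

In general, suppose that the transition probabilities are continuous, that all states are visited for $\delta\ne\delta_0$, and that some must be deleted at $\delta_0$. By continuity of the spectral radius, $\lim_{\delta\to\delta_0}R_C$ equals (3) evaluated at $\delta_0$ with those states retained. So continuity holds at $\delta_0$ exactly when deleting them leaves $\mu_{PQ}/\sqrt{\mu_Q}$ unchanged. This is the case, for example, if no cycle passes through them at $\delta_0$, since they then contribute only zero eigenvalues.

**The scaling criterion.** For a metric $0\le D\le1$ on word distributions, [1] defines $R_D=-\lim_L\frac1{2L}\log(1-D^2)$. Suppose that $1-D\sim\alpha e^{-\eta L}$ with $\alpha>0$. The bounds $1-D\le1-D^2\le2(1-D)$ give $R_D=(\eta/2)\log e$, which is the value in [1, Theorem 1] expressed in bits.

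Condition 3, however, does not follow. Take $D=\frac14\sum_w|P(w)-Q(w)|$. It is zero for equal processes and tends to $1/2$ for distinct ergodic ones. The scaling holds with $\eta=0$, yet $R_D$ vanishes identically. An additional argument such as Lemma 1 is therefore necessary.

## D: Fidelity divergence rate

Let $F(P,Q;L)=\sum_{w\in\mathcal A^L}\sqrt{P(w)Q(w)}$ and $R_F=-\lim_L\frac1{2L}\log F(P,Q;L)$. A model is *deterministic* if each row of each $T^x$ has at most one non-zero entry. Let $B^x$ and $\tilde B^x$ be the entrywise square roots of $T^x$ and $\tilde T^x$, and put $\mathbb E^F_{PQ}=\sum_xB^x\otimes\tilde B^x$. The following is the finite-state form of [1, Theorem 3 and Corollary 2].

**Theorem 2.** *For stationary ergodic processes given by finite deterministic HMMs, $R_F=-\frac12\log\rho(\mathbb E^F_{PQ})$, and $R_F$ satisfies conditions 1–5.*

**Proof.** By determinism, row $i$ of $B^w$ sums to $\sqrt{P(w|s_i)}$. Hence

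$$
\sqrt{P(w)}\le|B^w|\le N\sqrt{P(w)/\pi_{\min}},
$$

and similarly for $\mathcal Q$. So $F(P,Q;L)$ is within constant factors of $\sum_w|B^w|\,|\tilde B^w|=|(\mathbb E^F_{PQ})^L|$. Gelfand's formula gives the expression for $R_F$. Conditions 1, 2, 4 and 5, and $R_F(\mathcal P,\mathcal P)=0$, follow as in Theorem 1.

Suppose that $R_F(\mathcal P,\mathcal Q)=0$, and pass to irreducible classes as before. Then $\mathbb E^F_{PQ}$, $\mathbb E^F_{PP}$ and $\mathbb E^F_{QQ}$ all have spectral radius 1. Neither Lemma 2 nor the derivation of (S3) used stochasticity, so both apply to $B$ and $\tilde B$. Choosing $i$ with $(u_0)_i>0$, we obtain

$$
(u_0)_i\sqrt{P(w|s_i)}\le|u_0B^w|\le K\,|v_0\tilde B^w|\le K\sqrt{Q(w)/\tilde\pi_{\min}} .
$$

Also $P(w|s_i)\le P(w)/\pi_i$. Thus $\min\{P(w),Q(w)\}$ is at least a fixed positive multiple of $P(w|s_i)$. Summing over $w\in\mathcal A^L$ gives (2), and $\mathcal P=\mathcal Q$ follows as in Theorem 1. ∎
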